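# Subgraph Counting and Nearly Instance-Optimal Sampling with Predictions in Dynamic Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) count triangles and four-cycles in one pass by storing the edges that an oracle predicts to be heavy and sampling the others. We ask how much a given oracle is worth on a given graph. For every fixed connected pattern on at least three vertices, every graph $G$, and every oracle with constantly many answers, accurate or not, we define an explicit quantity $s_\epsilon$. One sketch counts and samples copies of the pattern, with error $O(\epsilon)$, in one pass and $\widetilde O(s_\epsilon)$ space.

For sampling, this sketch is instance-optimal among all one-pass insertion-deletion algorithms, up to a $\mathrm{poly}(\log n,1/\epsilon)$ factor in space and a constant factor in $\epsilon$. The competitor may be designed for $G$, and need only handle renamed subgraphs of $G$ padded with isolated edges. For counting, we prove the analogous result for core patterns, such as cliques and odd cycles. That result assumes that predicted heavy edges are stored for free, the number of copies is at most the edge budget, streams may repeat edges, and inputs may split vertices of $G$.

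As an application, we reduce the one-pass space for counting $T$ four-cycles among $m$ edges with a heavy edge oracle from $\widetilde O(m/T^{1/3}+T^{1/3})$ to $\widetilde O(m/\sqrt T+\sqrt m)$.

## 1 Introduction

A one-pass algorithm must decide whether to keep an edge before it knows how many triangles, cycles or cliques will use that edge. Chen et al. (2022) proposed getting this information from a learned oracle. Their arbitrary order algorithms keep the edges predicted to be heavy and a random sample of the rest. They give worst-case guarantees for triangles and four-cycles when the oracle is perfect or follows a specified noise model.

A trained predictor need not follow any noise model, and it is deployed on particular graphs. An algorithm could also use its answers for something other than sampling. This leads to the question studied here: *for a given pattern, graph and predictor, what is the least space that any one-pass algorithm needs?*

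In streams with deletions, we answer this question for sampling a copy of the pattern and, under further conditions, for counting copies. In both cases it is nearly optimal to use the predictions only to set sampling rates.

### 1.1 Our Results and Comparison with Earlier Bounds

Fix a connected graph $H$ with vertex set $[k]$, $k\ge3$, and $r$ edges. A *copy* in an $n$-vertex graph $G$ is an injective homomorphism $\phi:H\to G$. Let $T=T(G)$ be the number of copies, which is $|\mathrm{Aut}(H)|$ times the number of subgraphs isomorphic to $H$. For $S\subseteq[k]$, let $N_S(\phi)$ be the number of copies that agree with $\phi$ on $S$.

An *oracle* is any function $O$ that gives each vertex pair one of $L$ labels. A heavy edge oracle has $L=2$. Each label $c$ has a *budget* $m_c\in[0,n^k]$, normally a bound on the number of edges with that label. For $e\in E(H)$, write $m_e(\phi)=m_{O(\phi(e))}$.

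A *dynamic stream* is a polynomially long sequence of edge insertions and deletions in which multiplicities stay nonnegative. It defines the graph of pairs with positive final multiplicity. The stream is *simple* if multiplicities never exceed one. Constants may depend on $H$, and $\widetilde O,\widetilde\Omega$ hide factors $(L\epsilon^{-1}\log n)^{O(1)}$.

#### 1.1.1 Arbitrary Oracles

**Definition 1.1.** The *cost* of a copy is
$$
\mathrm{cost}(\phi)=\min\Big\{\max_{uv\in E(H)}q_uq_v\,m_{uv}(\phi)\ :\ q\in(0,1]^k,\ \ \prod_{v\in S}q_v\ge\frac{N_S(\phi)}T\ \text{ for all }S\subseteq[k]\Big\}.
$$
Let $T_{>s}$ be the number of copies of cost above $s$. Let $s_\epsilon$ be the least $s\ge1$ with $T_{>s}\le\epsilon T$.

Here $q_v$ is a rate at which vertices are sampled to play the role of $v$. The constraints say that each part of $\phi$ is sampled with probability at least its share of all copies. The objective is the number of edges stored.

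**Theorem 1.2.** *Suppose $G$ has $O(m_c)$ edges of each label $c$ with $m_c>0$. Given $s\ge1$, $\epsilon\in(0,1)$ and the budgets, Algorithm 1 makes one pass over a dynamic stream and uses $\widetilde O(s)$ bits, besides storing the edges of budget zero. If $T\ge1$, it returns*

1. *an estimate $\widehat T$ with $\mathbb E|\widehat T-T|\le2T_{>s}+\epsilon T$, and*
2. *a sample, possibly FAIL, within total variation distance $2T_{>s}/T+\epsilon$ of a uniform copy.*

*It reports a false copy, or a nonzero estimate when $T=0$, with probability at most $\epsilon$.*

Section 2 outlines the algorithm, and Appendix A contains the proof.

#### 1.1.2 Optimality

We adapt the notion of instance optimality of Kallaugher and Price (2017). An input consists of a graph and an oracle on $n'=\lceil6k^2n^{2k}/\epsilon\rceil$ vertices, and isolated vertices are ignored. A competing algorithm may depend on $G$ and its labels. It has free access to random bits and to the whole input oracle. Its space, at least one bit, is the size of its state between updates.

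**Sampling.** Let $m_c$ be the number of edges of $G$ with label $c$. Form $G^+$ by adding $m_c$ isolated edges of each label $c$. The inputs are the labelled graphs $G'$ isomorphic to a subgraph of $G^+$. An algorithm may output FAIL, and may report a false copy with probability at most $\epsilon$. If $T(G')>0$, its output must be within distance $\epsilon T/T(G')$ of a uniform copy in $G'$. Let $\mathrm{SAMP}_\epsilon$ be the least space of such a one-pass algorithm on simple dynamic streams.

**Theorem 1.3.** *There is $C=O(L^r)$ such that, for every graph $G$ with $T\ge1$, every oracle and every $\epsilon\in(0,1)$,*
$$\widetilde\Omega(s_{C\epsilon})\le\mathrm{SAMP}_\epsilon\le\widetilde O(s_{\epsilon/3}).$$

The case $L=1$ characterizes the space needed without predictions. Comparing it with the value for a given oracle measures what that oracle saves on $G$.

**Counting.** Say that $G'$ is *dominated* by $G$ if there is a map $\chi:V(G')\to V(G)$ such that $\phi\mapsto\chi\circ\phi$ sends the copies in $G'$ injectively to copies in $G$, preserving edge labels. This covers all subgraphs of $G^+$ and also allows vertices to be split. Passing to a dominated graph never increases any $N_S$.

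Consider a heavy edge oracle, and let algorithms store predicted heavy edges at no charge. Set $m_{\rm heavy}=0$ and $m_{\rm light}=m$. Let $\mathrm{COUNT}_\epsilon$ be the least space of a one-pass dynamic stream algorithm that returns $T(G')\pm\epsilon T$ with probability $2/3$, for every dominated $G'$ with at most $(r+1)m$ edges.

The pattern $H$ is a *core* if every homomorphism from $H$ to itself is an automorphism.

**Theorem 1.4.** *Let $H$ be a core. There is a constant $C$ such that, for every $G$ with $T\ge1$, every heavy edge oracle, every $\epsilon\in(0,1)$ and every $m$ with $\max(T,|E(G)|)\le m\le n^k$,*
$$\widetilde\Omega(s_{C\epsilon})\le\mathrm{COUNT}_\epsilon\le\widetilde O(s_{\epsilon/9}).$$

Both theorems are outlined in Section 3 and proved in Appendix B. The counting lower bound uses streams that are not simple. We do not prove it for simple streams, for non-cores, or for subgraphs of $G^+$ alone.

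Both lower bounds use deletions. For example, vertex-disjoint triangles have cost $\Theta(m/T^{2/3})$ without an oracle, but can be counted in $\widetilde O(m/T)$ space in insertion-only streams (Jayaram and Kallaugher, 2021).

#### 1.1.3 Four-Cycle Counting

Let $N_f$ be the number of four-cycles through an edge $f$. Following Chen et al., call a heavy edge oracle with threshold $\rho$ *$K$-noisy* if
$$1-K\rho/N_f\le\Pr[O(f)=\text{heavy}]\le KN_f/\rho .$$
Its answers are drawn independently of the algorithm's random bits.

**Theorem 1.5.** *Given $m=|E(G)|$ and a constant-factor estimate of $T$, four-cycles can be $(1\pm\epsilon)$-counted with probability $2/3$ in one pass over a dynamic stream, using*

1. *$\widetilde O(m/\sqrt T+\sqrt m)$ space with an $O(1)$-noisy oracle of threshold $\rho=\Theta(1+T/\sqrt m)$;*
2. *$\widetilde O(m/\sqrt T)$ space with a value oracle $p$ satisfying $N_f\le p(f)\le\alpha N_f+\sqrt T$ for a known constant $\alpha$.*

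The proof is in Appendix C.

**Table 1: Comparison with earlier work.**

| Problem | Previous results | This paper (one pass) |
|---|---|---|
| Optimality on every graph | Triangle counting, among "triangle-dependent" samplers (Kallaugher and Price, 2017) | Among all dynamic algorithms: sampling any $H$, and counting cores as in Theorem 1.4 |
| Four-cycles, heavy edge oracle | $\widetilde O(m/T^{1/3}+T^{1/3})$, perfect oracle (Chen et al., 2022) | $\widetilde O(m/\sqrt T+\sqrt m)$, noisy oracle |
| Four-cycles in $\widetilde O(m/\sqrt T)$ space | Three passes, no oracle (Lüderssen et al., 2026) | Value oracle |

**Ideas from Prior Works.** Kallaugher and Price (2017) sample vertices at several scales for triangles. Kallaugher, Kapralov and Price (2018) take rates from a fractional vertex cover and prove worst-case optimality among linear sketches on bounded-degree graphs. Both papers use parity constructions. Lüderssen et al. (2026) use pairs of rates with a fixed product and assign each four-cycle one choice of rates, using additional passes. Our algorithm makes such an assignment for any pattern from the sample alone.

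Inserting a dense random graph and deleting most of it is the method of Dark and Konrad (2020). Repeated rounds of random updates appear in Hosseini, Lovett and Yaroslavtsev (2019), who, following Li, Nguyen and Woodruff (2014), reduce streaming algorithms to linear sketches. We reduce them to edge samples. We also use the greedy algorithm for polymatroids (Edmonds, 1970) and an entropy inequality of Shearer's type.

**Preliminaries.** Logarithms are base two, and $B=\lceil k\log n\rceil$. For $z\in\mathbb R^k$, let $z(S)=\sum_{v\in S}z_v$. Put $h_\phi(S)=\log(T/N_S(\phi))$, which is nonnegative and increasing in $S$. With $q_v=2^{-z_v}$, the constraints in Definition 1.1 become $z\ge0$ and $z(S)\le h_\phi(S)$.

If $z\ge0$, $t\ge0$ and $z(S)\le h_\phi(S)+t$ for all $S$, then
$$\mathrm{cost}(\phi)\le4^t\max_e m_e(\phi)2^{-z(e)}.\tag{1}$$
Indeed, $z'_v=\max(z_v-t,0)$ is feasible. For any $S$, either $z'(S)=0$, or $S'=\{v\in S:z_v>t\}$ is nonempty and $z'(S)\le z(S')-t\le h_\phi(S)$.

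## 2 Counting and Sampling with an Arbitrary Oracle

The sketch gives each vertex a geometric random level. It keeps an edge if the levels of its endpoints add up to a threshold determined by the edge's label. One sample of this kind contains the vertex samples for all affordable rate vectors.

The difficulty is to weight the copies that appear. Each copy should be counted under exactly one rate vector, and that vector should give small variance. The right choice depends on the numbers $N_S(\phi)$, which the oracle does not supply.

We describe the variance caused by $\phi$ through a convex function of the logarithmic rates $z$. To estimate this function, we plant $\phi$ in an independent vertex sample and count the copies that appear. The sketch supports this test only near a point $z$ at which $\phi$ was itself sampled. Convexity makes that enough: after a small linear tilt, the noisy function has exactly one point that beats all of its nearby competitors. We count $\phi$ only there.

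The logarithmic factors in this procedure are large, and we make no claim about its practical performance.

## 3 Lower Bounds in the Dynamic Model

The hard stream inserts a dense random graph. It then deletes everything except a randomly placed subgraph of $G$ and some isolated decoys. An algorithm with $b$ bits can predict only about a $b/m_c$ fraction of the pairs with label $c$. This set of predictable pairs is independent of where $G$ is placed, and a reliably reported copy must lie inside it.

Next we show that any such set misses the expensive copies. Linear programming duality gives almost every expensive copy a certificate. An entropy argument turns the certificate into a bound on the probability of seeing any similar copy. This proves Theorem 1.3.

A counting algorithm might infer that copies exist without seeing one, so Theorem 1.4 needs two more steps. Repeated random insertions make the final state nearly independent of the edges outside a small set. We then split the vertices of $G$ along a tree. On the split graph, a hidden parity bit decides whether there are many copies or none, and a set of edges reveals that bit only if it contains a whole copy.

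## A Proofs for Section 2

Write $\phi'\sim\phi$ if the two copies have the same label on every edge of $H$. Let $N_S^*(\phi)\le N_S(\phi)$ count the copies $\phi'\sim\phi$ that agree with $\phi$ on $S$. Define
$$P_\phi=\{z\in[0,B]^k: z(e)\ge\log(m_e(\phi)/s)\text{ for all }e\in E(H)\},$$
$$\Lambda_\phi(z)=\max_{S\subseteq[k]}\big(z(S)+\log N^*_S(\phi)\big).$$
The polytope $P_\phi$ contains $(B,\dots,B)$ and is closed under rounding coordinates up. If $\mathrm{cost}(\phi)\le s$, then $\min_{P_\phi}\Lambda_\phi\le\log T$. Distances in this appendix are in the $\ell_\infty$ norm.

**Lemma A.1.** *There are $a\in(0,1)^k$ and $c_0\in(0,1]$, depending only on $H$, with the following property. For every $\phi$, some minimizer $z^\circ$ of $\Lambda_\phi$ on $P_\phi$ satisfies*
$$\Psi(z)-\Psi(z^\circ)\ge c_0\|z-z^\circ\|\quad\text{for all }z\in P_\phi,\qquad\text{where }\Psi(z)=\Lambda_\phi(z)+\langle a,z\rangle .$$

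*Proof.* Let $z^\circ$ minimize $(\Lambda_\phi(z),z_1,\dots,z_k)$ lexicographically. Let $\mathcal A$ be the family of sets attaining the maximum in $\Lambda_\phi(z^\circ)$. For $S\in\mathcal A$, let $\mathcal D_S$ be the cone of feasible directions $w$ at $z^\circ$ with $w(S)\ge w(S')$ for all $S'\in\mathcal A$. By the choice of $z^\circ$, the vector $(w(S),w_1,\dots,w_k)$ is lexicographically positive for every nonzero $w\in\mathcal D_S$.

Each cone is defined by inequalities with coefficients in $\{-1,0,1\}$. So only finitely many cones occur over all inputs. Fix a finite set of nonzero generators for each.

Take $a_v=\gamma^v$ for a small enough $\gamma>0$. Then $w(S)+\langle a,w\rangle>0$ for each of the finitely many pairs $(S,w)$ in which $w$ is a generator and $(w(S),w_1,\dots,w_k)$ is lexicographically positive. Choose $c_0$ so that $w(S)+\langle a,w\rangle\ge c_0\|w\|$ for all these pairs. By linearity and the triangle inequality, this holds throughout $\mathcal D_S$.

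For $z\in P_\phi$, the vector $w=z-z^\circ$ lies in some $\mathcal D_S$, and $\Psi(z)-\Psi(z^\circ)\ge w(S)+\langle a,w\rangle$. ∎

Let $\mathcal Z=\{0,\dots,B\}^k$ and $J=|\mathcal Z|$. Set
$$\delta=\frac\epsilon6,\qquad\theta=\frac{\delta}{2^{k+1}J^2},\qquad\eta=\log\frac{2^k}\theta,\qquad R=\frac{4\eta+4k+2}{c_0},$$
$$M=\Big\lceil2^{k+2}\theta^{-2}+2^{k+kR/2}(JL^r/\delta)^2\Big\rceil .$$
Both $2^R$ and $M$ are $\widetilde O(1)$.

---

**Algorithm 1: Counting and Sampling Copies of $H$**

1. For $i\in[M]$ and $v\in[k]$, draw independent hash functions $\ell_{i,v},\ell'_{i,v}:V(G)\to\{0,\dots,B\}$. Each has pairwise independent values, which are at least $j$ with probability $2^{-j}$ for $0\le j\le B$. Let $\ell^*(x)$ be the largest value assigned to $x$.
2. During the stream, keep the edge $xy$ if $\ell^*(x)+\ell^*(y)\ge\log(m_{O(xy)}/s)-2R$.
3. For a copy $\phi$ and $z\in\mathcal Z$, define
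$$Y_\phi(z)=\frac{2^{z([k])}}M\sum_{i=1}^M\Big|\{\phi'\sim\phi:\text{ for all }v,\ \phi'(v)=\phi(v)\text{ or }\ell'_{i,v}(\phi'(v))\ge z_v\}\Big|.$$
The *score* of $z$ is $\log Y_\phi(z)+\langle a,z\rangle$. Say that $\phi$ *selects* $z\in P_\phi\cap\mathcal Z$ if $z$ has the least score among the points of $P_\phi\cap\mathcal Z$ within distance $R$ of it. Break ties lexicographically.
4. Compute the weights
$$w(\phi)=\frac1M\sum_{i=1}^M\ \sum_{z\text{ selected by }\phi}2^{z([k])}\,\mathbf 1\big[\ell_{i,v}(\phi(v))\ge z_v\text{ for all }v\big].$$
5. Return $\widehat T=\sum_\phi w(\phi)$ and a copy drawn with probability $w(\phi)/\widehat T$. If $\widehat T=0$, the sample is FAIL.

---

**Lemma A.2.** *In expectation, $\widetilde O(s)$ edges of positive budget are kept. All nonzero weights can be computed from the kept edges.*

*Proof.* Take a union bound over two hash functions and the level of $x$. It shows that an edge $xy$ with label $c$ is kept with probability at most $(2Mk)^2(B+1)4^Rs/m_c$. This gives the first claim.

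Suppose the indicator in step 4 equals one for some $z\in P_\phi\cap\mathcal Z$. Let $z'\in\mathcal Z$ be within distance $R$ of $z$. Every $\phi'$ counted in $Y_\phi(z')$, including $\phi$, has $\ell^*(\phi'(v))\ge z_v-R$ for all $v$. It has the same labels as $\phi$, so all its edges are kept. Hence we can find $\phi$ and decide whether it selects $z$. ∎

Call $\phi$ *well measured* if $|\log Y_\phi(z)-\Lambda_\phi(z)|\le\eta$ for all $z\in\mathcal Z$.

**Lemma A.3.** *In expectation, at most $\delta T/J$ copies are not well measured.*

*Proof.* Fix $z$ and write $\mu=2^{\Lambda_\phi(z)}$. Grouping the copies $\phi'$ by the exact set on which they agree with $\phi$ gives
$$\mathbb EY_\phi(z)\le\sum_SN^*_S(\phi)2^{z(S)}\le2^k\mu .$$
So $Y_\phi(z)>2^k\mu/\theta$ with probability at most $\theta$.

For the lower tail, fix for each copy $\phi$ a set $S(\phi)$ attaining $\Lambda_\phi(z)$. With $S=S(\phi)$, let
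$$\mathcal L(\phi)=\{\phi'\sim\phi:\ \phi'|_S=\phi|_S,\ S(\phi')=S\}.$$
For each $S$, partition the copies by their labels and their restriction to $S$. The set $\mathcal L(\phi)$ consists of the members of $\phi$'s part that chose $S$. Summing over the parts and over $S$, at most $2^k\theta T$ copies have $|\mathcal L(\phi)|<\theta N^*_{S(\phi)}(\phi)$.

Consider any other $\phi$. Let $X_i$ be $2^{z([k])}$ times the number of $\phi'\in\mathcal L(\phi)$ with $\ell'_{i,v}(\phi'(v))\ge z_v$ for all $v\notin S$. Then $Y_\phi(z)\ge\frac1M\sum_iX_i$, and $\mathbb EX_i=|\mathcal L(\phi)|2^{z(S)}\ge\theta\mu$. Every $\phi'\in\mathcal L(\phi)$ has $\Lambda_{\phi'}(z)=\Lambda_\phi(z)$. Therefore
$$\mathbb EX_i^2\le\sum_{\phi'\in\mathcal L(\phi)}2^{z(S)}\sum_{S'\supseteq S}N^*_{S'}(\phi')2^{z(S')}\le2^k\mu\,\mathbb EX_i .$$
By Chebyshev's inequality, $Y_\phi(z)<\theta\mu/2$ with probability at most $2^{k+2}/(\theta M)\le\theta$.

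So in expectation at most $(2^k+2)\theta T\le\delta T/J^2$ copies fail at $z$. Sum over $z$. ∎

**Lemma A.4.** *A well measured copy selects exactly one point $z$, and $\Lambda_\phi(z)\le\min_{P_\phi}\Lambda_\phi+kR/2$.*

*Proof.* The point of least score overall is selected. Suppose a selected point $z$ is more than $R/2$ from $z^\circ$. Move a distance $R/2$ from $z$ towards $z^\circ$. By convexity and Lemma A.1, $\Psi$ falls by at least $c_0R/2=2\eta+2k+1$. Now round up, which raises $\Psi$ by at most $2k$. We reach a point of $P_\phi\cap\mathcal Z$ within distance $R$ of $z$ that has a smaller score, a contradiction.

Thus all selected points are within $R/2$ of $z^\circ$, and so within $R$ of one another. There can be only one. The last claim holds because $\Lambda_\phi$ is $k$-Lipschitz. ∎

**Proof of Theorem 1.2.** Condition on the functions $\ell'$, which fixes the selections. The mean of $w(\phi)$ is the number of points that $\phi$ selects. This is one for a well measured copy and at most $J$ for any copy. We bound the contributions to $\mathbb E|\widehat T-T|$ in three parts.

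- Copies that are not well measured contribute at most $J+1$ each. Averaged over $\ell'$, this totals at most $2\delta T$.
- Well measured copies of cost above $s$ contribute at most $2T_{>s}$.
- Divide the remaining copies into at most $JL^r$ groups by their labels and selected point $z$. By Lemma A.4, the total weight of a group has variance at most
$$\frac1M\sum_{\phi\text{ in the group}}\ \sum_SN^*_S(\phi)2^{z(S)}\le\frac{2^{k+kR/2}T^2}M\le\Big(\frac{\delta T}{JL^r}\Big)^2 .$$
These groups contribute at most $\delta T$ together.

Hence $\mathbb E|\widehat T-T|\le2T_{>s}+3\delta T$.

The algorithm returns $\phi$ with probability $\mathbb E[w(\phi)/\widehat T]$, where $0/0=0$. Its distance from uniform is at most
$$\sum_\phi\frac{|\mathbb Ew(\phi)-1|}T+\mathbb E\sum_\phi\Big|\frac{w(\phi)}T-\frac{w(\phi)}{\widehat T}\Big|\le\delta+\frac{\mathbb E|\widehat T-T|}T .$$

To maintain the kept edges, we use standard sparse recovery (see Cormode and Firmani, 2014). A linear sketch of $t\cdot\mathrm{polylog}(n/\delta)$ bits recovers a multiplicity vector with at most $t$ nonzero entries, and otherwise reports overflow, with error probability at most $\delta n^{-k}$. By Lemma A.2, some $t=\widetilde O(s)$ makes the overflow probability at most $\delta$.

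Return zero and FAIL on overflow, and cap the reported estimate at $n^k$. These changes add at most $2\delta T$ to the first error and $2\delta$ to the second. A false copy can arise only from a recovery error. Steps 3–5 run in the same space by enumerating tuples of stored vertices. ∎

## B Proofs for Section 3

### B.1 The Upper Bounds

Suppose $G'$ is dominated by $G$ and $T(G')\ge\gamma T$, where $0<\gamma\le1$. For a copy $\phi$ in $G'$, we have $h_\phi\ge h_{\chi\circ\phi}-\log(1/\gamma)$. By (1), its cost is at most $\gamma^{-2}\mathrm{cost}(\chi\circ\phi)$. So at most $\gamma T$ copies in $G'$ have cost above $s=s_\gamma/\gamma^2$. The same conclusion is trivial if $T(G')<\gamma T$.

Run Algorithm 1 with this $s$ and accuracy $\gamma$. Taking $\gamma=\epsilon/3$ gives the upper bound of Theorem 1.3. Taking $\gamma=\epsilon/9$ and applying Markov's inequality gives that of Theorem 1.4.

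### B.2 Certificates of High Cost

For a probability vector $y$ on $E(H)$, let $d_v=\sum_{e\ni v}y_e$. The *level sets* of $y$ are $S_t=\{v:d_v>t\}$. For a set function $g$, define
$$\widehat g(y)=\int_0^1g(S_t)\,dt .$$
Note that $\int_0^1|S_t|\,dt=\sum_vd_v=2$.

**Lemma B.1.** *Let $g(S)$ be the entropy of the restriction to $S$ of a random $k$-tuple. For every $y$, there is $z\ge0$ with $z(S)\le g(S)$ for all $S$ and $\sum_ey_ez(e)=\widehat g(y)$. In particular, $\widehat g(y)\le\sum_ey_eg(e)$.*

*Proof.* Order the coordinates by decreasing $d_v$. Let $z_v$ be the entropy of coordinate $v$ given all earlier ones. The chain rule gives $z(S)\le g(S)$, with equality on initial segments. Hence $\sum_ey_ez(e)=\sum_vd_vz_v=\int_0^1z(S_t)\,dt=\widehat g(y)$. ∎

The *type* of a copy consists of its labels and the numbers $\lfloor h_\phi(S)\rfloor$. There are at most $\Gamma=L^r(B+1)^{2^k}$ types. Call a copy *regular* if its type has at least $\epsilon T/\Gamma$ members. All but at most $\epsilon T$ copies are regular.

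For a family $\mathcal K$ of copies, let $\mathcal K_S$ be the set of their restrictions to $S$. Within a type, $N_S$ varies by a factor of at most two. So the type $\mathcal C$ of $\phi$ satisfies
$$|\mathcal C_S|\le2T/N_S(\phi).\tag{2}$$

**Lemma B.2.** *Every regular copy of positive cost has a probability vector $y$, supported on edges with $m_e(\phi)>0$, such that*
$$\mathrm{cost}(\phi)\le\frac{8\Gamma}\epsilon\,2^{-\widehat h_\phi(y)}\prod_em_e(\phi)^{y_e}.$$

We fix one such $y$ and call it the *certificate* of $\phi$.

*Proof.* Let $g$ be the entropy function of a uniform member of the type $\mathcal C$ of $\phi$. Each restriction to $S$ has probability at most $2N_S(\phi)/|\mathcal C|$. Together with (2), this gives
$$h_\phi(S)-\log(2\Gamma/\epsilon)\le g(S)\le h_\phi(S)+1 .$$
Consider the polytope of vectors $z\ge0$ with $z(S)\le g(S)$ for all $S$. By (1), each of its points satisfies $\max_e(\log m_e(\phi)-z(e))\ge\log\mathrm{cost}(\phi)-2$.

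By the minimax theorem, a single probability vector $y$ on the edges of positive budget satisfies
$$\sum_ey_e\big(\log m_e(\phi)-z(e)\big)\ge\log\mathrm{cost}(\phi)-2$$
throughout the polytope. Substitute the point from Lemma B.1 and use the lower bound on $g$. ∎

### B.3 Random Placements

Let $G_0$ be a labelled graph with at most $kn^k$ vertices. Both lower bounds draw the following objects:

- an oracle $O'$ that labels the pairs of $[n']$ independently and uniformly;
- a set $D$ of *decoys*, which contains each pair $f$ independently with probability $p_f=\epsilon m_{O'(f)}/n'^2$;
- an independent uniform map $\pi:V(G_0)\to[n']$.

The draw is *valid* if $\pi$ is injective, the decoys are disjoint from one another and from the range of $\pi$, and at most $m_c$ decoys have label $c$ for each $c$. The first two conditions fail with total probability at most $3k^2n^{2k}/n'\le\epsilon/2$. The expected number of decoys with label $c$ is at most $\epsilon m_c/(2L)$. By Markov's inequality, the draw is therefore valid with probability at least $1-\epsilon$.

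An edge $f$ of $G_0$ is *placed* if $\pi(f)$ is a pair whose label under $O'$ equals the label of $f$. It is *seen* by a set $F$ of pairs if it is placed and $\pi(f)\in F$. Call $F$ *$\sigma$-small* if $\sum_{f\in F}m_{O'(f)}\le\sigma n'^2$.

**Lemma B.3.** *Fix $O'$ and a $\sigma$-small set $F$. Let $\phi$ be a regular copy in $G$ of positive cost, with certificate $y$. Let $\mathcal K$ be a family of copies in $G_0$ with the same labels as $\phi$. Suppose that $A\ge1$ and that $|\mathcal K_S|\le AT/N_S(\phi)$ for every level set $S$ of $y$. Then*
$$\Pr_\pi[\text{some member of }\mathcal K\text{ has all its edges seen}]\le\frac{16A\Gamma\sigma}{\epsilon\,\mathrm{cost}(\phi)} .$$

*Proof.* Let this probability be $\zeta>0$, and condition on the event. Let $\psi\in[n']^k$ be the image under $\pi$ of the first seen member, and let $g$ be the entropy function of $\psi$.

By a union bound, each value of $\psi|_S$ has probability at most $|\mathcal K_S|\,n'^{-|S|}/\zeta$. Integrating over the level sets gives
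$$\widehat g(y)\ge2\log n'-\log A-\widehat h_\phi(y)+\log\zeta .$$
For $e$ in the support of $y$, the pair $\psi|_e$ takes at most $2\sigma n'^2/m_e(\phi)$ values. Lemma B.1 then gives
$$\widehat g(y)\le2\log n'+\log(2\sigma)-\sum_ey_e\log m_e(\phi).$$
Combine these two inequalities with Lemma B.2. ∎

The next lemma limits how many pairs a small memory can predict.

**Lemma B.4.** *Let $X$ be uniform in $\{0,1\}^U$, and let $\omega$ satisfy $I(X;\omega)\le b$. Let $D\subseteq U$ be independent of $(X,\omega)$ and contain each $f$ independently with probability $p_f$. Put*
$$\beta_f=\Pr[X_f=1\mid\omega,\ D,\ X_{U\setminus(D\cup\{f\})}].$$
*Then $\sum_fp_f\,\mathbb E(2\beta_f-1)^2\le2b$.*

*Proof.* For fixed $D$, let $i_f(D)=I(X_f;\omega\mid X_{U\setminus(D\cup\{f\})})$. The bits of $X$ are independent, so
$$\sum_{f\in D}i_f(D)\le I(X_D;\omega\mid X_{U\setminus D})\le b .$$
The value $i_f(D)$ does not depend on whether $f\in D$. Averaging over $D$ therefore gives $\sum_fp_f\,\mathbb Ei_f(D)\le b$. Pinsker's inequality gives $\mathbb Ei_f(D)\ge\frac12\mathbb E(2\beta_f-1)^2$. ∎

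### B.4 The Lower Bound for Sampling

**Proof of Theorem 1.3.** Put $q=(2L)^{-r}$, $C=1+(8r+4)/q$ and $s=s_{C\epsilon}$. We may assume $s>1$. Then more than $C\epsilon T$ copies have cost at least $s$. Let $\mathcal B$ be the set of regular ones among them, so that $|\mathcal B|\ge(C-1)\epsilon T$.

Consider an algorithm with $b$ bits. Draw $O',D,\pi$ with $G_0=G$, and let $Q$ be the set of images of placed edges. Insert an independent uniformly random graph $X$ on $[n']$. Then delete its edges outside $Q\cup D$, in a fixed order. This is a simple stream, and a valid draw produces a legal input.

Let $\omega$ consist of the algorithm's random tape and its state after the insertions. For each value of $O'$, apply Lemma B.4 and set $F=\{f:\beta_f>3/4\}$. Then $\mathbb E\sum_{f\in F}p_f\le8b$. So $F$ is $\sigma$-small for $\sigma=8b/\epsilon^2$, except with probability $\epsilon$. The pair $(O',F)$ is independent of $\pi$.

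*The algorithm reports an expensive copy.* Given an injective $\pi$, each member of $\mathcal B$ has all its edges placed and present in $X$ with probability $q$. If the draw is valid and $u$ members survive in this way, the algorithm reports one of their images with probability at least $u/T-\epsilon$. Overall, the draw is valid and such an image is reported with probability at least
$$q|\mathcal B|/T-2\epsilon\ge(8r+2)\epsilon .$$

*Reported edges lie in $F$.* Fix $e\in E(H)$ and a pair $f$. Consider the event that $f\in Q\setminus F$ and the output maps $e$ to $f$. The deletions do not depend on $X_{Q\cup D}$. So this event is determined by $O',\pi,D,\omega$ and the bits of $X$ outside $D\cup\{f\}$.

Given these values, $X_f=0$ with probability $1-\beta_f\ge1/4$, and then the output is a false copy. False copies have overall probability at most $2\epsilon$, counting invalid draws. For fixed $e$, the events for different $f$ are disjoint. Hence the output uses a pair in $Q\setminus F$ with probability at most $8r\epsilon$.

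*Conclusion.* With probability at least $\epsilon$, the set $F$ is $\sigma$-small and sees every edge of some member of $\mathcal B$. Apply Lemma B.3 to each type that meets $\mathcal B$, with $A=2$ by (2). This gives $\epsilon\le32\Gamma^2\sigma/(\epsilon s)$, so
$$b\ge\frac{\epsilon^4s}{256\,\Gamma^2}=\widetilde\Omega(s).\qquad∎$$

### B.5 The Lower Bound for Counting

We first show that repeated insertions hide the edges outside a small set. Let $U$ be a set of pairs, and draw $D\subseteq U$ as in Lemma B.4. For $x\subseteq U$, the stream $\Sigma(x)$ inserts independent uniform subsets $X^1,\dots,X^\tau$ of $U$. Then, in a fixed order, it changes the multiplicity of each $f\notin D$ to $\mathbf 1[f\in x]$, using the fewest updates.

Let $\omega$ consist of the algorithm's random tape and its states after the $\tau$ rounds.

**Lemma B.5.** *For an algorithm with $b$ bits, there is a set $F$, determined by $(\omega,D)$, with $\mathbb E\sum_{f\in F}p_f\le4b$ and the following property. Condition on any value of $(\omega,D)$. If $x\cap F=x'\cap F$, then the final states on $\Sigma(x)$ and $\Sigma(x')$ are within total variation distance $O(|x\triangle x'|/\sqrt\tau)$.*

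*Proof.* The states before round $i$ are independent of $X^i$. The later states depend on it only through the state after round $i$. Thus $I(X^i;\omega)\le b$. Let $\beta_{i,f}$ be the probabilities from Lemma B.4 for $X^i$, and put
$$F=\Big\{f:\ \frac1\tau\sum_i\mathbb E\big[(2\beta_{i,f}-1)^2\mid\omega,D\big]>\frac12\Big\}.$$
That lemma gives the stated bound on $F$.

Fix $(\omega,D)$. This imposes a separate condition on each $X^i$, so the $X^i$ remain independent. Let $\bar X$ be their sum restricted to $U\setminus D$. The final state is a function of $\bar X-\mathbf 1_{x\setminus D}$. By the triangle inequality, it suffices to show that shifting one coordinate $f\notin F\cup D$ by one changes the law of $\bar X$ by $O(\tau^{-1/2})$.

Reveal every $X^i$ outside $D\cup\{f\}$. Then $\bar X_f$ is a sum of independent bits, with variance $V=\sum_i\beta_{i,f}(1-\beta_{i,f})$. Before the revealing, the terms of $V$ are independent and lie in $[0,1/4]$. Also $\mathbb EV\ge\tau/8$, because $f\notin F$. By Chebyshev's inequality, $V\ge\tau/16$ except with probability $4/\tau$.

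A sum of independent bits is unimodal, so its distance from its shift equals its largest atom. Its characteristic function has modulus at most $e^{-V(1-\cos t)}$. By Fourier inversion, that atom is $O(V^{-1/2})$. ∎

Now let $H$ be a core. Put $q=4^{-r}$ and $s=s_{C\epsilon}$, where $C$ is a sufficiently large constant. We may assume $s>1$, which forces $\epsilon<1/C$.

**Lemma B.6.** *There is a graph $G_0$ dominated by $G$, with at most $kT$ vertices and $rT$ edges, and a set of at least $5\epsilon T/q$ copies in $G_0$, called aligned, with these properties.*

1. *Every copy in $G_0$ has the same edges as an aligned copy.*
2. *The aligned copies split into at most $\Gamma$ families. Each family meets the hypotheses of Lemma B.3 with $A=4^k/\epsilon$, for a copy $\phi$ of cost at least $s$.*
3. *If $E'\subseteq E(G_0)$ contains no aligned copy, then some edge set disjoint from $E'$ contains exactly one edge of every aligned copy.*

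*Proof.* **Choosing the copies.** At least $(C-1)\epsilon T$ regular copies have cost at least $s$. The certificate of each orders the vertices of $H$ by decreasing $d_v$. Keep the copies with the most common order, and rename the vertices so that this order is $1,\dots,k$. The level sets of their certificates are then initial segments $[j]$.

Color $V(G)$ with $[k]$, and call $\phi$ *colorful* if $\phi(v)$ has color $v$ for all $v$. By averaging, some coloring makes at least a $k^{-k}$ fraction of the kept copies colorful. Keep only those.

Let $N^\circ_S(\phi)$ count the colorful copies of $G$ that agree with $\phi$ on $S$. Discard $\phi$ if $N^\circ_S(\phi)<\epsilon2^{-k}N_S(\phi)$ for some $S$. Summing over $S$ and over restrictions to $S$ shows that at most $\epsilon T$ copies are discarded. For large $C$, the remaining set $\mathcal B$ has at least $5\epsilon T/q$ members.

**The tree.** Let $W_j$ be the component of $j$ in $H[\{j,\dots,k\}]$. Make the least vertex of each component of $H[W_j\setminus\{j\}]$ a child of $j$. This defines a tree rooted at $1$, in which the subtree of $j$ is $W_j$. Let $A_j\subseteq[j]$ consist of $j$ and its ancestors. If $ij\in E(H)$ and $i<j$, then $i\in A_j$. Every neighbor of $W_j$ outside $W_j$ also lies in $A_j$.

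For colorful $\phi$, put $t_j(\phi)=N^\circ_{[j-1]}(\phi)/N^\circ_{[j]}(\phi)$. Colorful extensions of $\phi|_{[j-1]}$ are chosen independently on the components of $H[\{j,\dots,k\}]$. All factors except the one for $W_j$ cancel in the ratio. So $t_j(\phi)$ depends only on $\phi|_{A_j}$.

Partition all colorful copies into at most $\Gamma$ *classes*, according to their labels and the numbers $\lfloor\log t_j\rfloor$. Within a class, $N^\circ_{[j]}$ varies by a factor of at most $2^k$. So a class $\mathcal K$ containing some $\phi\in\mathcal B$ satisfies
$$|\mathcal K_{[j]}|\le\frac{2^kT}{N^\circ_{[j]}(\phi)}\le\frac{4^k}\epsilon\cdot\frac T{N_{[j]}(\phi)} .\tag{3}$$

**The graph.** For each class $\mathcal K$ that meets $\mathcal B$ and each $\psi\in\mathcal K$, define the aligned copy
$$j\mapsto(\mathcal K,j,\psi|_{A_j}).$$
Let $G_0$ be the union of these copies of $H$, with labels inherited from $G$. The size bounds are immediate. Since $A_i\subseteq[j]$ for $i\le j$, the aligned copies from $\mathcal K$ have exactly $|\mathcal K_{[j]}|$ restrictions to $[j]$. So (3) gives property 2.

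Projection to the middle coordinate is a homomorphism $G_0\to H$. Since $H$ is a connected core, every copy in $G_0$ has the form $j\mapsto(\mathcal K,j,\alpha_j)$, up to an automorphism of $H$.

For each $i$, the maps $\alpha_j$ with $j\in W_i$ agree at $i$, because adjacent ones agree and $W_i$ is connected. Hence $\alpha_j=\psi|_{A_j}$ for a single colorful copy $\psi$ in $G$. On each $A_j$, this copy agrees with a member of $\mathcal K$. So it has the labels and rounded ratios of $\mathcal K$, and it belongs to $\mathcal K$. This proves property 1. The classes are disjoint, so $\chi(\mathcal K,j,\alpha)=\alpha(j)$ witnesses domination.

**Property 3.** The *upward edges* of a vertex $(\mathcal K,j,\alpha)$ join it to $(\mathcal K,i,\alpha|_{A_i})$, for the neighbors $i<j$ of $j$ in $H$. For a child $j'$ of $j$, its *children in direction $j'$* are the vertices $(\mathcal K,j',\alpha')$ with $\alpha'$ extending $\alpha$.

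Working up from the leaves, call a vertex *complete* if its upward edges lie in $E'$ and it has a complete child in every direction. A complete root would give an aligned copy inside $E'$. So no root is complete.

Process every root by the following rule. If the current vertex has an upward edge outside $E'$, mark one such edge and stop there. Otherwise, choose a direction with no complete child, and process all children in that direction. Only incomplete vertices are processed, so the rule always applies.

An aligned copy contains the parent of each of its non-root vertices, and exactly one child of each of its vertices in each direction. Its processed vertices therefore form one path from its root. Exactly the last of them has a marked upward edge. So the marked edges form the required set. ∎

**Proof of Theorem 1.4.** Put $\gamma=q/100$, and take $C\ge1/\gamma$, so that $\epsilon\le\gamma$. Reduce the algorithm's failure probability to $\gamma$ by taking the median of $O(1)$ runs. Let $b$ be the resulting space.

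Take $G_0$ from Lemma B.6. For $u\in\{0,1\}$, let $\Xi_u$ be the set of $\xi\in\mathbb F_2^{E(G_0)}$ whose sum over every aligned copy is $u$. The set $\Xi_0$ is a subspace. The set $\Xi_1$ is a coset of it, and contains the indicator of the edges that project to one fixed edge of $H$.

Draw $O',D,\pi$ as in Section B.3, and an independent uniform $\xi\in\Xi_u$. Let $x$ consist of the images of the placed edges $f$ with $\xi_f=0$. Let $U$ be the set of light pairs. Run $\Sigma(x\cap U)$ and then insert the heavy pairs of $x$. The free storage is empty until this last step.

Take $\tau=O(T^2)$ large enough that the distance in Lemma B.5 is at most $\gamma$. The stream has polynomial length. On a valid draw, the final graph is a subgraph of $G_0$ together with at most $m$ isolated edges. It is a legal input because $T\le m$.

*The outputs differ.* If $u=1$ and the draw is valid, there are no copies. If $u=0$ and $\pi$ is injective, each aligned copy is placed with probability $2^{-r}$. Independently, $\xi$ vanishes on it with probability at least $2^{-r}$, since $\Xi_0$ is a subspace.

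So with probability at least $q/2$, at least a $q/2$ fraction of the aligned copies survive. That is more than $2\epsilon T$ copies. The output distributions for $u=0$ and $u=1$ are therefore at distance at least $q/2-2\gamma-2\epsilon$.

*A copy must be seen.* Let $F$ be the set from Lemma B.5 together with all heavy pairs. Heavy pairs have budget zero. So $F$ is $\sigma$-small for $\sigma=4b/\epsilon^2$, except with probability $\epsilon$. Again $(O',F)$ is independent of $\pi$.

Condition on $O',D,\pi,\omega$. Suppose the draw is valid and the seen edges contain no aligned copy. Property 3 gives $\xi^*\in\Xi_1$ that vanishes on the seen edges. Couple $\xi\in\Xi_0$ with $\xi+\xi^*\in\Xi_1$. The two inputs agree on $F$, and in particular on all heavy pairs. By Lemma B.5, the outputs are within distance $\gamma$.

It follows that, with probability at least $q/2-3\gamma-4\epsilon\ge q/4$, the set $F$ is $\sigma$-small and sees a whole aligned copy. Property 2 and Lemma B.3 give
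$$\frac q4\le\frac{16\cdot4^k\,\Gamma^2\sigma}{\epsilon^2s}.$$
Hence $b=\Omega(\epsilon^4s/\Gamma^2)=\widetilde\Omega(s)$. ∎

## C Four-Cycle Counting with Noisy and Value Oracles

Let $H$ be the cycle $1,2,3,4$. For an edge $e$ of $H$, the count $N_e(\phi)$ equals the number of four-cycles through $\phi(e)$.

**Lemma C.1.** *If all budgets are at most $m$, then all but at most $2\epsilon T$ copies satisfy*
$$\mathrm{cost}(\phi)=\widetilde O\Big(\frac m{\sqrt T}+\max_{e\in E(H)}\frac{m_e(\phi)N_e(\phi)}T\Big).$$

*Proof.* Choose a uniform copy, and condition on $\phi(2)$ and $\phi(4)$. Suppose they have $w$ common neighbors. Then $\phi(1)$ is uniform among those neighbors, and $N_{\{1,2,4\}}(\phi)=w-1$. The values of $N_{\{1\}}$ at distinct vertices sum to at most $T$. Hence $\mathbb E[N_{\{1\}}N_{\{1,2,4\}}]\le T$.

By Markov's inequality, all but at most $\epsilon T$ copies satisfy
$$h_\phi(\{1\})+h_\phi(\{1,2,4\})\ge\log T-\log(4/\epsilon)$$
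and the three rotations of this inequality.

Take such a copy that is regular and has positive cost, and let $y$ be its certificate. We have $d_1+d_3=d_2+d_4=1$. By symmetry, assume $d_1\ge d_2\ge d_4\ge d_3$, and put $\beta=d_2-d_4$. Then
$$
\begin{aligned}
\widehat h_\phi(y)&=(d_1-d_2)\big(h_\phi(\{1\})+h_\phi(\{1,2,4\})\big)+\beta h_\phi(\{1,2\})+d_3\log T\\
&\ge\tfrac{1-\beta}2\log T+\beta h_\phi(\{1,2\})-\log(4/\epsilon).
\end{aligned}
$$
Also $y_{12}\ge d_1+d_2-1\ge\beta$, so $\prod_em_e(\phi)^{y_e}\le m_{12}(\phi)^\beta m^{1-\beta}$. Lemma B.2 now gives
$$\mathrm{cost}(\phi)\le\widetilde O(1)\cdot\Big(\frac m{\sqrt T}\Big)^{1-\beta}\Big(\frac{m_{12}(\phi)N_{\{1,2\}}(\phi)}T\Big)^\beta .\qquad∎$$

**Proof of Theorem 1.5.** For part 1, set $m_{\rm light}=m$ and $m_{\rm heavy}=0$. The expected number of predicted heavy edges is at most $K\sum_fN_f/\rho=O(T/\rho)$. An edge with $N_f>K\rho/\epsilon$ is labelled light with probability at most $\epsilon$. So in expectation at most $4\epsilon T$ copies contain such a light edge.

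With probability $0.99$, both quantities are within a constant factor of these bounds. The heavy edges then fit in a sparse recovery sketch of size $\widetilde O(1+T/\rho)$, and Lemma C.1 gives
$$s_{O(\epsilon)}=\widetilde O(m/\sqrt T+m\rho/T).$$
For the stated $\rho$, the total is $\widetilde O(m/\sqrt T+\sqrt m)$.

For part 2, let $T\le T_0=O(T)$ be known. Give the pairs with $p(f)\le2\sqrt{T_0}$ one label, with budget $m$. Give every other pair the label $c=\lfloor\log p(f)\rfloor$, so that $L=O(\log n)$.

An edge with such a label $c$ has $2^c/(2\alpha)\le N_f<2^{c+1}$. So $\min\{m,O(T_0/2^c)\}$ is a valid budget for that label. Every edge then satisfies $m_{O(f)}N_f/T=O(1+m/\sqrt T)$. Since $T=O(m^2)$, Lemma C.1 gives $s_{2\epsilon}=\widetilde O(m/\sqrt T)$.

In both cases, divide $\epsilon$ by a large constant, then apply Theorem 1.2 and Markov's inequality. ∎
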